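\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{\textbf{The Ordinal Content of Bayesian Persuasion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which rankings of the submenus of $m$ acts can be held by a principal who persuades a biased agent, when the acts themselves are unrestricted. If silence is free, no menu is worse than its worst act. For rankings without ties, this is the only restriction. Every such ranking arises with free information, a known bias, three prizes and $2^{m+1}$ states, and almost all of them need at least a constant times $2^m/m^3$ states in that model. With uncertain bias, two states and $2m$ prizes suffice. With a suitable information cost, three states and three prizes suffice, and ties and cardinal values can be prescribed as well. These results limit how far the axioms of \citet{HOT25} can be replaced by conditions on unions and inclusions of menus.
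\end{abstract}

\section{Introduction}

A principal who leaves a decision to a biased agent can influence it through the options he allows and through the information he provides. When he designs the information as in \citet{KG11}, each menu of options has a value to him. \citet{HOT25}, henceforth HOT, axiomatize the resulting preference over menus for four models: known bias, uncertain bias, costly information, and costly information followed by bias management. Their axioms refer to mixtures of menus and to the lotteries that a menu induces at each posterior.

Two limiting cases have much simpler foundations. If the agent is unbiased, rankings of the subsets of a finite set are characterized by the preference for flexibility and ordinal submodularity of \citet{Kreps79}. If there is nothing to learn and the bias is known, they are characterized by the condition of \citet{GP05} that the union of two menus is indifferent to one of them. These conditions mention only unions and inclusions. HOT point out that a persuading principal may prefer either larger or smaller menus. This leaves open whether some subtler condition of the same kind describes how he trades flexibility against commitment.

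In this paper, we show that there is essentially none. A principal who can stay silent at no cost never ranks a menu below its worst act; we call this property Floor. Our main result, Theorem \ref{known}, is a converse. Any ranking of the submenus of $m$ acts that places every non-singleton menu strictly above its worst act arises in the most restrictive of the models, with known bias and free information. Three prizes and $2^{m+1}$ states suffice. For example, choose any family of non-singleton menus. There is a principal who ranks each menu in the family above all of its acts, and each other non-singleton menu between its worst and second-worst acts.

We also determine, up to polynomial factors, how large such an example must be. With known bias and free information, almost every ranking without ties that satisfies Floor needs at least a constant times $2^m/m^3$ states (Theorem \ref{size}). So with $k$ states, the first further restriction on rankings without ties appears at $\log_2k+O(\log\log k)$ acts. The richer models of HOT do not need many states. Uncertain bias produces all these rankings with two states and $2m$ prizes, although almost all of them then need exponentially many tastes (Theorems \ref{uncertain} and \ref{size}). With costly information and free silence, Floor is an exact characterization, ties and cardinal values included, already with three states and three prizes (Theorem \ref{costly}).

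The closest earlier result that we know is due to \citet{Gorno16}. He shows that every ranking of the subsets of a finite set has an additive representation when subjective states may carry negative weights. Like \citet{Kreps79}, \citet{Nehring99} and Gorno, we index states by subsets and invert a triangular system. This is all that is needed when information is fixed, because the value of a menu is then a sum over states. It is not enough under persuasion. The principal conceals states that hurt him, so states with negative weight do not do their job. He also pools states, so states introduced for different menus interact. Our construction deals with both problems. We verify it by attaching multipliers to obedience constraints, a standard method \citep[e.g.,][]{Kolotilin18,DNPW19}. The lower bounds use the sign-pattern method of \citet{Warren68} and \citet{GJ95}, applied in stages as in \citet{BMM98}.

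Other foundations of persuasion use different data. \citet{Jakobsen21} uses the sender's rankings of information structures together with the receiver's choices. \citet{Jakobsen24} identifies the model from the receiver's menu rankings or choices, and \citet{Mensch25} tests it with state-dependent stochastic choice. More recently, \citet{KY26} axiomatize robust persuasion over pairs of a menu and an information structure, and \citet{Ozbek26} solves a two-state, two-action case of HOT's sequential model. We are not aware of an earlier characterization of the sender's rankings of the subsets of a finite set.

Section 2 recalls the models and section 3 states the axioms. Section 4 contains the constructions and the lower bounds. Section 5 discusses ties, cardinal values, tie-breaking and the role of silence, and section 6 concludes. All proofs are in the Appendix. They do not rely on the theorems of HOT.

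\section{Framework and model}

This section recalls the framework of HOT and defines what it means for a preference to generate a ranking.

\subsection*{Environment}

There are $n$ prizes, forming a set $X$, and $k$ states, forming a set $S$. An act is a map $f:S\to\Delta(X)$ and a menu is a non-empty closed set of acts. Tastes are elements of $\cV=\{v\in\R^n:\sum_iv_i=0,\ v\cdot v=1\}$, and $v(f)\in\R^S$ lists the expected utilities of $f$ state by state. The principal has a taste $u\in\cV$ and a prior $p_0\in\cP=\Delta(S)$. An information structure is an element of $\Delta_0(\cP)$, the set of distributions over $\cP$ with mean $p_0$.

Fix $m\ge2$. Let $\cZ$ be the family of non-empty subsets of $\{1,\dots,m\}$, and let $\cT$ consist of those with at least two elements. A \emph{ranking} is a complete and transitive relation $\succsim$ on $\cZ$. It is \emph{strict} if no two distinct sets are indifferent. A \emph{value function} is a map $W:\cZ\to\R$, and we write $W(a)$ for $W(\{a\})$.

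Given distinct acts $f_1,\dots,f_m$, we identify $A\in\cZ$ with the menu $\{f_a:a\in A\}$. A preference with representation $U$ \emph{generates} a ranking if, for some such acts, $U$ represents the ranking on $\cZ$. It generates a value function $W$ if, for some such acts, $U$ is a positive affine transformation of $W$ on $\cZ$.

\subsection*{Bayesian persuasion}

At posterior $p$, an agent with taste $v$ maximizes $v(f)\cdot p$ and breaks ties in the principal's favor. If her taste has distribution $\lambda$, the principal expects
\[
b_A^{\lambda}(p)=\int_{\cV}\max\Big\{u(f)\cdot p:\ f\in\arg\max_{g\in A}v(g)\cdot p\Big\}\,\lambda(dv).
\]

\paragraph*{Known and uncertain bias:} For a closed convex set $\Gamma\subset\Delta_0(\cP)$,
\[
U(A)=\max_{\tau\in\Gamma}\int b_A^\lambda(p)\,\tau(dp).
\]
The bias is \emph{known} if $\lambda=\delta_v$. We say that \emph{information is free} if $\Gamma=\Delta_0(\cP)$. Known bias with free information is the model of \citet{KG11}.

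\paragraph*{Costly and sequential persuasion:} In the sequential model,
\[
U(A)=\max_{\tau\in\Delta_0(\cP)}\left[\int\max_{\lambda\in\Delta(\cV)}\big(b_A^\lambda(p)-c_{\cV}(\lambda)\big)\,\tau(dp)-c_{\cP}(\tau)\right],
\]
where the costs are lower semi-continuous, take values in $[0,\infty]$, and are normalized to have minimum $0$. Costly persuasion is the case in which $\lambda$ is fixed. The models with a constraint set are the further case in which $c_{\cP}$ is $0$ on $\Gamma$ and $\infty$ elsewhere.

We say that \emph{silence is free} if $c_{\cP}(\delta_{p_0})=0$. This holds when information is free, and more generally when $c_{\cP}$ is increasing in the Blackwell order.

\section{Axioms}

This section describes the class of axioms under study and the two members of it that we need.

\subparagraph*{Union axioms:} A \emph{union axiom on $m$ acts} specifies a set of admissible rankings of $\cZ$. It requires that, for all distinct acts $f_1,\dots,f_m$, the ranking of their submenus be admissible. On finite menus, the axioms of \citet{Kreps79} and \citet{GP05} and the set betweenness of \citet{GP01} are families of union axioms, one for each $m$. An axiom that mentions mixtures, or that singles out constant acts as HOT's Reducibility does, is not of this form.

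\subparagraph*{Floor:} We consider the following two conditions.
\begin{itemize}
\item \textbf{Axiom F.} [Floor] Every $A\in\cT$ has an element $a$ with $A\succsim\{a\}$.
\item \textbf{Axiom SF.} [Strict Floor] Every $A\in\cT$ has an element $a$ with $A\succ\{a\}$.
\end{itemize}
They coincide for strict rankings. A value function satisfies either one if the ranking it represents does.

Floor holds in every model above whenever silence is free. Indeed, $U(\{f\})=u(f)\cdot p_0$. By sending no signal and using a costless $\lambda$, the principal obtains from $A$ an average of the numbers $u(f)\cdot p_0$ with $f\in A$.

\section{Analysis}

We take the models in order of increasing generality and then turn to lower bounds.

\paragraph{Persuasion with known bias:} In the first result, the tastes and the prior are fixed in advance. Only the acts depend on the ranking.

\begin{thm}\label{known}
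Let $n\ge3$ and $k\ge2^{m+1}$, let $p_0$ have full support, and let $v\ne\pm u$. The persuasion preference with known bias $v$ and free information generates every ranking of $\cZ$ that satisfies Strict Floor. In particular, it generates a strict ranking if and only if the ranking satisfies Floor.
\end{thm}

Theorem \ref{known} implies that, when silence is free and $k$ and $n$ are this large, the four models of HOT generate exactly the same strict rankings.

In the construction, an uninformed agent picks the principal's worst act in the menu, which we call the default. Each $T\in\cT$ has two states. Both can be useful only for menus with the same default as $T$. The first is useful when the menu is contained in $T$. The acts outside $T$ are very bad for the agent in this state, so disclosing it would make them too attractive after the signal that recommends the default. Their presence thus blocks disclosure even if they are never chosen. The second state is useful when the menu is not contained in $T$. Shifting weight between the two states has the effect of a weight of either sign. Finally, a large zero-sum component in the payoffs makes the gain from pooling states negligible.

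\paragraph{Persuasion with uncertain bias:} Uncertainty about the bias can take the place of a large state space. Now the acts are fixed in advance, and they involve no lotteries.

\begin{thm}\label{uncertain}
Let $k=2$ and $n\ge2m$, and let $p_0$ have full support. Fix $m$ acts that give $2m$ distinct sure prizes. On these acts, persuasion with uncertain bias and $|\mathrm{supp}(\lambda)|<2^{m+1}$ generates, for suitable $u$ and $\lambda$,

(i) every value function satisfying Strict Floor, when information is free;

(ii) every value function, when $\Gamma$ contains only full disclosure.
\end{thm}

Theorem \ref{uncertain} prescribes cardinal values and not only their order. Part (i) has no counterpart for known bias, however many states there are (see section 5.2).

\paragraph{Costly and sequential persuasion:} Once information may be costly, the distinction between Floor and Strict Floor disappears.

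\begin{thm}\label{costly}
Let $n\ge3$ and $k\ge3$, let $p_0$ have full support, and let $v\neq\pm u$. For a value function $W$, the following are equivalent:

(i) $W$ satisfies Floor;

(ii) $W$ is generated by a sequential persuasion preference with free silence;

(iii) $W$ is generated by a costly persuasion preference with taste $u$, prior $p_0$, known bias $v$ and free silence.

\noindent If $k\ge2^{m+1}$, the cost in (iii) can be taken to be a fixed fee, charged for every $\tau\ne\delta_{p_0}$.
\end{thm}

The equivalence holds for all $m$ in a single environment. The cost that we use with three states is not increasing in the Blackwell order, whereas a fixed fee is. Since every ranking has a numerical representation, we obtain all the union axioms of these models.

\begin{corr}\label{union}
Let $n,k\ge3$. A union axiom holds for all costly persuasion preferences with known bias and free silence if and only if it admits every ranking satisfying Floor. In that case it holds for all sequential persuasion preferences with free silence.
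\end{corr}

Hence, under free silence and costly information, no union axiom can take the place of the conditions with which HOT exclude bias management or bias uncertainty.

\paragraph{Lower bounds:} The exponential sizes in Theorems \ref{known} and \ref{uncertain}(i) cannot be avoided.

\begin{thm}\label{size}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge3$. Among the strict rankings that satisfy Floor, a fraction at most $\exp(-c_0m2^m)$ can be generated, with free information and any number of prizes, by either of the following classes:

(i) known bias with $k$ states, where $k\le c_02^m/m^3$;

(ii) uncertain bias with $k$ states and at most $r$ tastes, where $rk^3\le c_02^m/m$.
\end{thm}

Thus the number of states in Theorem \ref{known} is optimal up to a factor of order $m^3$. The number of tastes in Theorem \ref{uncertain}(i) is optimal up to a factor of order $m$.

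The result can also be read for a fixed state space. Let $m(k)$ be the least $m$ for which some strict ranking satisfying Floor cannot be generated with known bias, free information and $k$ states.

\begin{corr}\label{threshold}
There is an absolute constant $C$ such that, for all $k\ge2$,
\[
\log_2k-1<m(k)\le\log_2k+3\log_2\log_2k+C.
\]
\end{corr}

One restriction imposed by $k$ states is familiar. The principal needs at most $k$ signals, so every finite menu has a weakly better submenu with at most $k$ acts. This says nothing unless $m>k$. Corollary \ref{threshold} shows that other restrictions appear exponentially earlier.

\section{Discussion}

This section examines the hypotheses of the theorems.

\subsection{Ties}

Strict Floor cannot be weakened to Floor in Theorem \ref{known} or in Theorem \ref{uncertain}(i).

\begin{prop}\label{ties}
Let information be free and the bias be known or uncertain. If $A$ is finite, $f\in A$, and $\{g\}\succ\{f,g\}\sim\{f\}$ for every other $g\in A$, then $A\sim\{f\}$.
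\end{prop}

For example, let $\{1\}\sim\{1,2\}\sim\{1,3\}$ and let the other four menus be strictly better. This ranking satisfies Floor. It is consistent with costly information but not with free information.

\subsection{Cardinal values}

In HOT's framework, lotteries make the values of menus observable. These values obey a restriction that strict rankings cannot reveal.

\begin{prop}\label{pairs}
Let information be free and the bias be known. Every finite menu $A$ contains an act $f$ such that
\[
0\le U(A)-U(\{f\})\le\sum_{g\in A\setminus\{f\}}\big[U(\{f,g\})-U(\{f\})\big].
\]
\end{prop}

For $m=3$, let $W$ equal $0$ on singletons, $1$ on pairs and $3$ on the triple. With free information, this value function is consistent with uncertain bias by Theorem \ref{uncertain}, but not with known bias.

\subsection{Tie-breaking}

Our main construction makes the agent indifferent in many states. For strict rankings, this is only a convenience.

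\begin{prop}\label{robust}
If the ranking in Theorem \ref{known} is strict, the acts can be chosen so that the ranking persists under all small perturbations of the acts, the tastes and the prior, and so that the principal's supremum payoff from each submenu does not depend on how the agent breaks ties.
\end{prop}

\subsection{Free silence}

Theorem \ref{uncertain}(ii) shows that even Floor is lost when the principal is forced to disclose. Such a preference has no representation with a Blackwell-monotone information cost. Monotonicity of that cost is therefore a substantive assumption, and the monotonicity claim in Theorem 5 of HOT needs an additional hypothesis. This is why we assume free silence explicitly.

\section{Conclusion}

When silence is free and the environment is rich enough, Floor is the only restriction that Bayesian persuasion places on strict rankings of the submenus of unspecified acts. Foundations that distinguish between the models must therefore use indifferences, bounds on the environment, or the structure of the acts, as those of HOT do. We leave two questions open for known bias and free information. One is to close the factor $m^3$ between our bounds on the number of states. The other is to characterize the rankings in which some non-singleton menu is tied with its worst act.

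\appendix
\section{Appendix}

We first express persuasion in terms of payoff arrays. We then give the general construction, and finally prove the results in the text.

\subsection{Preliminaries}

Given acts $f_1,\dots,f_m$ and tastes $v^1,\dots,v^r$ with probabilities $\lambda_i$, put
\[
y_s(a)=p_0(s)\,u(f_a(s)),\qquad z^i_s(a)=p_0(s)\,v^i(f_a(s)).
\]
Describe a signal by the vector $x\in\R^S_+$ of its probabilities conditional on each state. Its contribution to the principal's payoff is
\[
\Phi_A(x)=\sum_i\lambda_i\max\Big\{x\cdot y(a):\ a\in\arg\max_{c\in A}x\cdot z^i(c)\Big\}.
\]
Finitely many signals suffice under free information \citep{KG11}. So $U(A)$ is the maximum of $\sum_j\Phi_A(x^j)$ over finite lists of signals with $\sum_jx^j=\one$.

When the bias is known, merge the signals that lead to the same act. Then $U(A)$ equals
\[
\val(A)=\max_x\sum_s\sum_{a\in A}x_{sa}\,y_s(a),
\]
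where the maximum is over \emph{plans}, meaning $x_{sa}\ge0$ and $\sum_{a\in A}x_{sa}=1$ for each $s$, that are \emph{obedient}:
\begin{equation}\label{obey}
\sum_sx_{sa}\big(z_s(a)-z_s(c)\big)\ge0\qquad\text{for all }a,c\in A.
\end{equation}
Adding states with $y_s=z_s=0$ does not change $\val$.

\begin{lemma}\label{realize}
Let $n\ge3$ and $v\ne\pm u$, and let $p_0$ have full support. For any real arrays $y,z$ and all small $\alpha>0$, there are acts whose arrays are $\alpha y$ and $\alpha z$.
\end{lemma}

\begin{proof}
The vectors $u$ and $v$ are linearly independent, and the coordinates of each sum to zero. So $(u,v)$ maps the uniform lottery to $(0,0)$ and maps $\Delta(X)$ onto a neighborhood of $(0,0)$. Choose $f_a(s)$ with image $\alpha(y_s(a),z_s(a))/p_0(s)$.
\end{proof}

Whenever we use this lemma, the agent ranks the acts strictly at the prior, so the acts are distinct.

We also use the following form of the theorem of \citet{Warren68}; see \citet[Corollary 2.1]{GJ95}. If $Q\ge N$, then $Q$ real polynomials of degree at most $D\ge1$ in $N$ variables take at most $(8eDQ/N)^N$ sign patterns in $\{-,0,+\}^Q$. Listing each polynomial $N$ times gives the bound $(8eDQ)^N$ for every $Q\ge1$.

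\subsection{A general construction}

Fix real numbers $W(1),\dots,W(m)$ and $\varepsilon\in(0,1]$. Put $\eta=\varepsilon2^{-m}$ and $L=1/\eta$, so that $L\ge m$. The states are $0$ and the elements of $\Sigma=\{T^+,T^-:T\in\cT\}$. For $s=T^\pm$, let $d_s=\min T$. The agent's payoff is $z=-\ell$, where
\[
\ell_{T^+}(a)=\one[a\notin T],\qquad
\ell_{T^-}(a)=\eta\,\one[a\in T,\ a\neq\min T],\qquad
\ell_0(a)=\varepsilon a-\sum_{s\in\Sigma}\ell_s(a).
\]
Given weights $g\in[0,1]^\Sigma$ and a number $K$, the principal's payoff is
\[
y_s(a)=(K-2La)\,\ell_s(a)-g_s\one[a=d_s]\quad(s\in\Sigma),\qquad
y_0(a)=W(a)-\sum_{s\in\Sigma}y_s(a).
\]
Thus $\val(\{a\})=W(a)$ and $\sum_s\ell_s(a)=\varepsilon a$. In particular, an uninformed agent chooses $\min A$ from $A$.

Call $s\in\Sigma$ \emph{active} for $A\in\cT$ if $d_s=\min A$ and either $s=T^+$ with $A\subset T$, or $s=T^-$ with $A\not\subset T$. Here and below, $\subset$ allows equality.

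\begin{lemma}\label{approx}
If $K$ is large enough, then for all $g\in[0,1]^\Sigma$ and all $A\in\cT$,
\[
0\le\val(A)-W(\min A)-\sum_{s\text{ active for }A}g_s\le m^2\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $d=\min A$ and $A'=A\setminus\{d\}$. A plan pays $W(d)+G(x)$, where
\[
G(x)=\sum_s\sum_{a\in A'}x_{sa}\big(y_s(a)-y_s(d)\big).
\]
Since $x_{sd}=1-\sum_{a\in A'}x_{sa}$, the constraints \eqref{obey} for recommendation $d$ are equivalent to
\begin{equation}\label{default}
\sum_s\sum_{a\in A'}x_{sa}\big(\ell_s(c)-\ell_s(d)\big)\le\varepsilon(c-d)\qquad\text{for all }c\in A.
\end{equation}

\emph{[Lower bound]:} In each active state $s$ we have $\ell_s(d)=0$, and some $a\in A'$ has $\ell_s(a)=0$. Any $a\in A'$ will do if $s=T^+$, and any $a\in A\setminus T$ will do if $s=T^-$. Recommend such an $a$ in each active state, and recommend $d$ in all other states. Then $G(x)$ is the sum of the active weights.

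The recommendations in $A'$ are obeyed because $\ell_s\ge0$ for $s\in\Sigma$. There are fewer than $2^m$ active states, and in each of them $\ell_s(c)\le\eta$ for all $c\in A$. So for $c\ne d$ the left side of \eqref{default} is at most $\varepsilon$, and the plan is obedient.

\emph{[Upper bound]:} Let $x$ be obedient. The constraint that $a\in A'$ be preferred to $d$ reads
\begin{equation}\label{against}
\sum_sx_{sa}\big(\ell_s(a)-\ell_s(d)\big)\le0.
\end{equation}
Take $K\ge(2m+1)L$ and put $\mu=K-(2d+1)L\ge0$. For $a\in A'$, define
\[
R_s(a)=y_s(a)-y_s(d)-\mu\big(\ell_s(a)-\ell_s(d)\big)-\sum_{c\in A}\big(\ell_s(c)-\ell_s(d)\big).
\]
Multiply each inequality \eqref{against} by $\mu$, and add these to all the inequalities \eqref{default}. This gives
\begin{equation}\label{dual}
G(x)\le\sum_s\sum_{a\in A'}x_{sa}R_s(a)+m^2\varepsilon.
\end{equation}

For $s\in\Sigma$, substituting the definition of $y_s$ yields
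\begin{align*}
R_s(a)={}&g_s\one[d=d_s]-g_s\one[a=d_s]-(2a-2d-1)L\,\ell_s(a)\\
&-(L-|A|)\,\ell_s(d)-\sum_{c\in A}\ell_s(c).
\end{align*}
This expression does not depend on $K$. As $a>d$ and $L\ge m$,
\[
R_s(a)\le g_s\one[d=d_s]-L\,\ell_s(a)-\sum_{c\in A}\ell_s(c)\le g_s.
\]
If $s$ is not active, then $R_s(a)\le0$, because one of three cases applies. Either $d\neq d_s$; or $s=T^+$ and some $c\in A$ has $\ell_s(c)=1$; or $s=T^-$, $d=d_s$ and $A\subset T$, so that $L\,\ell_s(a)=1$.

For state $0$, summing the definition of $R_s(a)$ over all states gives
\[
R_0(a)=W(a)-W(d)-\mu\varepsilon(a-d)-\varepsilon\sum_{c\in A}(c-d)-\sum_{s\in\Sigma}R_s(a).
\]
Only $\mu$ depends on $K$, and the last sum is bounded uniformly in $g$. Hence a single large $K$ makes $R_0(a)\le0$ for all $A$, $a$ and $g$. Since $\sum_{a\in A'}x_{sa}\le1$, the upper bound follows from \eqref{dual}.
\end{proof}

We now choose the weights and remove the error.

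\begin{lemma}\label{exact}
Let $W$ be a value function. Suppose there are $\gamma_1,\dots,\gamma_{m-1}>0$ such that
\begin{equation}\label{window}
|W(A)-W(d)-\gamma_d|\le4^{-m}\gamma_d\qquad\text{whenever }A\in\cT\text{ and }d=\min A.
\end{equation}
Then there are arrays $y,z$ on $2^{m+1}-2m-1$ states with $\val=W$, and with $\sum_sz_s(a)$ strictly decreasing in $a$.
\end{lemma}

\begin{proof}
Scaling $y$ by a positive number scales $\val$, so we may assume $\gamma_d\le1/2$ for all $d$. Use the construction above, which has $2|\cT|+1=2^{m+1}-2m-1$ states. Take any $\varepsilon>0$ with $m^2\varepsilon\le4^{-m}\min_d\gamma_d$, and take $K$ as in Lemma \ref{approx}.

Let $\cT_d=\{T\in\cT:\min T=d\}$ and $n_d=|\cT_d|<2^{m-1}$. Consider the box
\[
\Xi=\big\{\xi\in\R^{\cT}:\ |\xi(A)|\le2\cdot4^{-m}\gamma_{\min A}\text{ for all }A\in\cT\big\}.
\]
For $\xi\in\Xi$ and $T\in\cT_d$, set
\[
\beta_T=\sum_{B\in\cT_d,\ B\supset T}(-1)^{|B\setminus T|}\xi(B),\qquad
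g_{T^+}=\frac{\gamma_d}{n_d}+\beta_T,\qquad g_{T^-}=\frac{\gamma_d}{n_d}.
\]
We have $|\beta_T|\le2n_d4^{-m}\gamma_d\le\gamma_d/n_d$, so $g\in[0,1]^\Sigma$.

Let $A\in\cT_d$. For each $T\in\cT_d$, exactly one of $T^+$ and $T^-$ is active for $A$, and no other state is active. By M\"obius inversion, the active weights sum to
\[
\gamma_d+\sum_{T\in\cT_d,\ T\supset A}\beta_T=\gamma_d+\xi(A).
\]
Lemma \ref{approx} therefore gives
\[
\val(A)=W(d)+\gamma_d+\xi(A)+E_\xi(A),\qquad 0\le E_\xi(A)\le4^{-m}\gamma_d.
\]
The set of obedient plans is compact and does not depend on $\xi$, while $y$ is affine in $\xi$. So $E_\xi$ is continuous in $\xi$. By \eqref{window}, the map
\[
\xi\longmapsto\Big(W(A)-W(\min A)-\gamma_{\min A}-E_\xi(A)\Big)_{A\in\cT}
\]
sends $\Xi$ into itself. It has a fixed point by Brouwer's theorem, and at that point $\val=W$.
\end{proof}

\subsection{Proofs of the results in the text}

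In the proofs of Theorems \ref{known}--\ref{costly}, we relabel the acts so that $\{m\}\succsim\dots\succsim\{1\}$. Then $\min A$ is a worst act in $A$.

\paragraph*{Proof of Theorem \ref{known}:}
Number the indifference classes $1,2,\dots$ from worst to best, and let $j(A)$ be the number of the class of $A$. The function $W(A)=-4^{-m\,j(A)}$ represents the ranking. Put $\gamma_d=-W(d)>0$. If $A\in\cT$ and $d=\min A$, Strict Floor gives $j(A)\ge j(\{d\})+1$. Hence
\[
|W(A)-W(d)-\gamma_d|=|W(A)|\le4^{-m}\gamma_d.
\]
Lemma \ref{exact} gives arrays with $\val=W$. Add states with zero payoffs until there are $k$, and apply Lemma \ref{realize}. The necessity of Floor was shown in section 3. \qed

\paragraph*{Proof of Theorem \ref{uncertain}:}
Call the states $+$ and $-$. The $2m$ prizes are distinct, so any payoff array comes from some utility on $X$. The utilities below are not constant (for $M$ large). Normalizing them into $\cV$ changes no choice, and changes $U$ by a positive affine transformation.

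Let $y_\pm(a)=\frac12W(a)\pm Ma$, where $M>0$ will be chosen below. Taste $0$ has $z_\pm(a)=-a$, so it always chooses $\min A$. For $T\in\cT$, let $a_T<b_T$ be the two smallest elements of $T$, and put
\[
h_T(a)=\begin{cases}2m-a&\text{if }a\notin T,\\ 0&\text{if }a\in\{a_T,b_T\},\\ -a&\text{otherwise.}\end{cases}
\]
For $\sigma\in\{-1,1\}$, taste $(T,\sigma)$ has $z_\pm(a)=h_T(a)\pm\sigma\one[a=b_T]$.

Call $T$ \emph{pivotal} for $A$ if $\{a_T,b_T\}\subset A\subset T$. The non-zero values of $h_T$ are distinct and at least $2$ in absolute value. So if $T$ is not pivotal, taste $(T,\sigma)$ chooses the same act from $A$ after every signal, and this act does not depend on $\sigma$. If $T$ is pivotal, the taste chooses $b_T$ when $\sigma(x_+-x_-)>0$ and $a_T$ when $\sigma(x_+-x_-)<0$. Both acts are optimal when $x_+=x_-$. In the pivotal case, full disclosure pays the principal
\[
\tfrac12\big(W(a_T)+W(b_T)\big)+\sigma M(b_T-a_T).
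\]

Fix $\theta\in(0,1)$. Give taste $0$ probability $1-\theta$, and give taste $(T,\sigma)$ probability $\theta(1+\sigma\beta_T)/(2|\cT|)$, where $|\beta_T|\le1$. Each singleton $\{a\}$ is worth $W(a)$. For $A\in\cT$, full disclosure pays
\[
W^0(A)+\frac{\theta}{|\cT|}\sum_{T\text{ pivotal for }A}(b_T-a_T)\,M\beta_T,
\]
where $W^0$ depends on neither $M$ nor $\beta$. Setting this equal to $W(A)$ for every $A\in\cT$ gives a linear system in the unknowns $M\beta_T$. The set $A$ is pivotal for itself, and every other pivotal set strictly contains it. The system is thus triangular with non-zero diagonal, and it has a solution. Take $M$ so large that $|\beta_T|\le1$ for all $T$. This proves (ii).

For (i), use Strict Floor to choose $\theta$ so small that
\[
(1-\theta)W(\min A)+\theta W(m)\le W(A)\qquad\text{for all }A\in\cT.
\]
Then silence pays $\Phi_A(1,1)\le W(A)$. Consider a signal $x$ with $x_+>x_-$. The act that any taste chooses at $x$ is also optimal for that taste at $(1,1)$ and at $(1,0)$. Hence
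\[
\Phi_A(x)\le x_-\Phi_A(1,1)+(x_+-x_-)\Phi_A(1,0).
\]
The symmetric inequality holds if $x_-\ge x_+$. Summing over the signals $x^j$ of any information structure, its payoff is at most
\[
\alpha\,\Phi_A(1,1)+(1-\alpha)\big(\Phi_A(1,0)+\Phi_A(0,1)\big)\le W(A),
\]
where $\alpha=\sum_j\min\{x^j_+,x^j_-\}\in[0,1]$. So full disclosure is optimal, and the value of $A$ is $W(A)$. \qed

\paragraph*{Proof of Theorem \ref{costly}:}
Clearly (iii) implies (ii), and section 3 shows that (ii) implies (i). Assume (i).

\emph{[Three states]:} For $\nu>0$ and $p\in\cP$, define
\[
t=\big(p(s_1)-p_0(s_1)\big)/\nu,\qquad q=\big(p(s_2)-p_0(s_2)\big)/\nu.
\]
Take $\nu$ so small that every pair $(t,q)$ with $|t|\le2^m$ and $|q|\le2$ comes from a belief that agrees with $p_0$ outside $\{s_1,s_2,s_3\}$. We identify the pair with that belief.

Let $w>0$ be a bound on $|W|$ and put $M=2^{m+3}w$. Let act $a$ have expected utility $W(a)+Maq$ for the principal and $2^{a+1}t-4^a$ for the agent. These are affine functions of $p$. By Lemma \ref{realize}, they are realized by acts up to a positive factor, by which we also multiply the costs below.

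The agent chooses the act $a$ for which $2^a$ is closest to $t$. Her switching points $t_{ab}=2^{a-1}+2^{b-1}$, for $a<b$, are distinct integers in $(0,2^m)$. Call $(a,b)$ an \emph{edge} of $A$ if $a<b$ are consecutive elements of $A$. When $t$ is not a switching point, her choice from $A$ is
\begin{equation}\label{choice}
\min A+\sum_{(a,b)\text{ edge of }A}(b-a)\,\one[t>t_{ab}].
\end{equation}

For $T\in\cT$, define a function $\rho_T$ on the integers as follows. Put $\rho_T(t_{ab})=1/(b-a)$ if $(a,b)$ is an edge of $T$, and $\rho_T(t_{ab})=-1/(b-a)$ if it is not. At all other integers, $\rho_T=0$. Under $\tau_T$, let $t$ be uniform on the $2^{m+1}$ points of $\mathbb{Z}+\frac12$ in $(-2^m,2^m)$, and let $q=\rho_T(t-\frac12)-\rho_T(t+\frac12)$. By telescoping,
\[
\int q\,\one[t>j]\,d\tau_T=2^{-m-1}\rho_T(j)\qquad\text{for integers }|j|\le2^m.
\]
In particular, $t$ and $q$ both have mean zero, so $\tau_T\in\Delta_0(\cP)$. The structures $\tau_T$ are distinct from each other and from $\delta_{p_0}$.

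Let $N_T(A)$ be the number of edges of $A$ that are edges of $T$, minus the number that are not. Then $N_T(T)=|T|-1\ge1$, and $N_T(A)\le N_T(T)-1$ for every $A\ne T$. By \eqref{choice}, the gross payoff $P_T(A)$ from $\tau_T$ satisfies
\[
|P_T(A)-4wN_T(A)|\le w.
\]
Put $c_{\cP}(\delta_{p_0})=0$ and $c_{\cP}(\tau_T)=P_T(T)-W(T)\ge2w$, and let $c_{\cP}=\infty$ elsewhere. This cost is lower semi-continuous because its effective domain is finite.

Given $A$, silence pays $W(\min A)$. This is at most $W(A)$ by Floor, with equality for singletons. If $A\in\cT$, then $\tau_A$ pays $W(A)$ net of its cost. For $T\ne A$, the net payoff from $\tau_T$ is at most $W(T)-2w\le W(A)$. So the value of $A$ is $W(A)$, which proves (iii).

\emph{[Fixed fee]:} Let $k\ge2^{m+1}$ and $\kappa=2w4^m$. Let $W'$ equal $W$ on singletons and $W+\kappa$ on $\cT$. Then $W'$ satisfies \eqref{window} with $\gamma_d=\kappa$. By Lemma \ref{exact}, there are arrays with $\val=W'$ for which silence pays $W(\min A)$. If every $\tau\ne\delta_{p_0}$ costs $\kappa$, the value of $A\in\cT$ is
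\[
\max\{W(\min A),\ W'(A)-\kappa\}=W(A),
\]
and singletons keep their values. Add states with zero payoffs, apply Lemma \ref{realize}, and scale the fee accordingly. \qed

\paragraph*{Proof of Theorem \ref{size}:}
We count rankings by means of the following lemma.

\begin{lemma}\label{count}
Let $(W_\theta)_{\theta\in\Theta}$ be value functions, with $\Theta\subset\R^N$. Partition $\Theta$ by the signs of at most $Q$ polynomials of degree at most $D$. Suppose that on each part, each $W_\theta(A)$ is the maximum, or the minimum, of a fixed list of at most $Q$ ratios of polynomials of degree at most $D$, whose denominators do not vanish on that part. Then the functions $W_\theta$ represent at most $(13D2^mQ)^{3N}$ rankings.
\end{lemma}

\begin{proof}
There are at most $(8eDQ)^N$ parts. On a given part, the ranking is determined by the pairwise comparisons of at most $2^mQ$ ratios. The sign of $P/R-P'/R'$ is the sign of $(PR'-P'R)RR'$, which has degree at most $4D$. So each part contributes at most $(32eD4^mQ^2)^N$ rankings. Multiply the two bounds and use $256e^2<13^3$.
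\end{proof}

Below, $C_1,C_2,c_1$ are positive absolute constants. We will take $c_0\le1$, so we may assume $k,r\le2^m$.

\emph{[Known bias]:} Let $\theta=(y,z)$, so that $N=2km$. By linear programming duality,
\[
\val(A)=\min_{\mu\ge0}\sum_s\max_{a\in A}L_{sa}(\mu),\qquad
L_{sa}(\mu)=y_s(a)+\sum_{c\in A\setminus\{a\}}\mu_{ac}\big(z_s(a)-z_s(c)\big).
\]
The vector $\mu$ has $q=|A|(|A|-1)<m^2$ coordinates. Consider the affine forms $\mu_{ac}$ and $L_{sa}-L_{sb}$ in $\mu$. There are at most $H=(k+1)m^2$ of them, and their coefficients have degree at most one in $\theta$.

Fixing a maximizing act for each state cuts out a polyhedron in the orthant, on which the objective is affine. Such a polyhedron contains no line. The minimum is therefore attained at a vertex of one of them, which is the unique common zero of $q$ of the forms.

For each $A$ and each $q$-tuple of forms, Cramer's rule writes this candidate point as $P/\Delta$, with polynomials of degree at most $q$. Take the polynomial $\Delta$ and, for each form $h$, the polynomial $\Delta\cdot h(P/\Delta)$. Their signs determine whether the point exists, whether it lies in the orthant, and which acts maximize $L_{sa}$ there. Given these signs, the objective at the point is a fixed ratio of polynomials of degree at most $m^2$.

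So Lemma \ref{count} applies with $D=m^2$ and $Q=2^m(H+1)^{m^2}$. The number of rankings is at most $\exp(C_1km^4)$.

\emph{[Uncertain bias]:} Let $\theta=(y,z^1,\dots,z^r,\lambda)$, so that $N\le3rkm$. Consider the linear forms
\[
x_s,\qquad x\cdot\big(y(a)-y(b)\big),\qquad x\cdot\big(z^i(a)-z^i(b)\big).
\]
There are at most $H=k+(r+1)m^2$ of them. Call $\xi\ge0$ a \emph{corner} if it is the unique solution of $\sum_s\xi_s=1$ together with the vanishing of some $k-1$ of the forms.

Given a signal $x\neq0$, take the cone on which each form is non-negative if it is non-negative at $x$, and non-positive if it is non-positive at $x$. This cone is generated by corners, so $x=\sum_j\alpha_j\xi^j$ with $\alpha_j\ge0$ and corners $\xi^j$ in the cone. The act that a taste chooses at $x$ remains optimal for that taste throughout the cone. Hence $\Phi_A(x)\le\sum_j\alpha_j\Phi_A(\xi^j)$, and therefore
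\[
U(A)=\max\Big\{\sum_\xi\alpha_\xi\Phi_A(\xi):\ \alpha\ge0,\ \sum_\xi\alpha_\xi\xi=\one\Big\},
\]
where $\xi$ ranges over the corners. The unit vectors are corners, so this program has an optimal basis consisting of $k$ linearly independent corners.

There are at most $H^{k-1}$ candidate corners $P/\Delta$. Replace each by $\hat\xi=\Delta P$, which is a positive multiple of it when $\Delta\neq0$ and has degree at most $2k$. Take the following polynomials: each $\Delta$; the value of each form at each $\hat\xi$; and, for each $k$-tuple of candidates, the determinant and the $k$ Cramer numerators of the system $\sum_j\alpha_j\hat\xi^j=\one$. Their signs determine the corners, the choice of each taste from each menu at each corner, and the feasible bases. Given these signs, the payoff of each feasible basis is a fixed ratio of polynomials of degree at most $6k^2$.

So Lemma \ref{count} applies with $D=6k^2$ and $Q=3H^{k^2}$. The number of rankings is at most $\exp(C_2rk^3m^2)$.

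\emph{[Comparison]:} Any strict ranking that puts the singletons at the bottom satisfies Floor. For $m\ge3$, there are at least $(2^m-m-1)!\ge\exp(c_1m2^m)$ of these. Choose $c_0\le\min\{1,c_1/2\}$ with $c_0\max\{C_1,C_2\}\le c_1/2$. Then each of the two classes generates at most $\exp(c_1m2^m/2)$ rankings, and the theorem follows. \qed

\paragraph*{Proof of Corollary \ref{union}:}
By Theorem \ref{costly}, the rankings generated by either class of preferences are exactly those that satisfy Floor. \qed

\paragraph*{Proof of Corollary \ref{threshold}:}
Theorem \ref{known} gives $2^{m(k)+1}>k$. For the upper bound, let $C'\ge2$ and $m=\lceil\log_2k+3\log_2\log_2k+C'\rceil$. Then $3\le m\le(C'+5)\log_2k$, so $2^m/m^3\ge k\,2^{C'}/(C'+5)^3$. For a large constant $C'$ this is at least $k/c_0$, and Theorem \ref{size}(i) applies. \qed

\paragraph*{Proof of Proposition \ref{ties}:}
Floor gives $A\succsim\{f\}$. Let $q$ be a belief whose support lies in that of $p_0$, and let $g\in A\setminus\{f\}$. For small $\alpha>0$, we can write $p_0=\alpha q+(1-\alpha)p'$ with $p'\in\cP$ and $u(g)\cdot p'>u(f)\cdot p'$. Then $b^\lambda_{\{f,g\}}(p')\ge u(f)\cdot p'$. As $\{f,g\}\sim\{f\}$, it follows that $b^\lambda_{\{f,g\}}(q)\le u(f)\cdot q$.

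So if $u(g)\cdot q>u(f)\cdot q$, then $\lambda$-almost every taste strictly prefers $f$ to $g$ at $q$, and does not choose $g$ from $A$. Hence $b_A^\lambda(q)\le u(f)\cdot q$ for all such $q$, which gives $\{f\}\succsim A$. \qed

\paragraph*{Proof of Proposition \ref{pairs}:}
Let $f=f_d$ be the act chosen from $A$ at the prior. Silence gives the first inequality. Let $x$ be an optimal plan for $A$. For $a\ne d$, consider the plan for $\{d,a\}$ that recommends $a$ with probability $x_{sa}$ in state $s$, and $d$ otherwise. Recommendation $a$ is obeyed by \eqref{obey}. Recommendation $d$ is obeyed because
\[
\sum_s(1-x_{sa})\big(z_s(d)-z_s(a)\big)\ge\sum_s\big(z_s(d)-z_s(a)\big)\ge0.
\]
Thus $\val(\{d,a\})-\val(\{d\})\ge\sum_sx_{sa}(y_s(a)-y_s(d))$. Summing over $a\neq d$ gives the second inequality. \qed

\paragraph*{Proof of Proposition \ref{robust}:}
Take $W$ as in the proof of Theorem \ref{known}, and let $\omega>0$ be the smallest gap between two of its values. In Lemma \ref{exact}, choose $\varepsilon$ with $m^2\varepsilon<\omega/4$. Add $m$ states $1',\dots,m'$ with $y_{j'}=0$ and $z_{j'}(a)=\zeta\one[a=j]$, where $\zeta>0$. There are still fewer than $2^{m+1}$ states.

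An obedient plan extends to the new states by recommending an act that is best for the agent, so $\val$ does not fall. The differences $\sum_s(z_s(a)-z_s(c))$ are unchanged, so \eqref{dual} still holds, with $R_{j'}(a)\le(K+m)\zeta$ in the new states. Hence
\[
W(A)\le\val(A)\le W(A)+m^2\varepsilon+m(K+m)\zeta.
\]
For small $\zeta$, the ranking is therefore unchanged.

Now let $x^\circ$ recommend, in every state, an act of $A$ that is best for the agent. Because of the new states, $x^\circ$ satisfies \eqref{obey} strictly for all $a\ne c$. Mixing an optimal plan with a small weight on $x^\circ$ gives a plan whose payoff is close to $\val(A)$, and under which each recommendation is the unique best response. So the supremum payoff does not depend on tie-breaking.

The mixed plan stays obedient when $z$ is perturbed slightly, so $\val(A)$ is lower semi-continuous at $(y,z)$. It is upper semi-continuous because the set of plans is compact and \eqref{obey} is a closed condition. A strict ranking is thus preserved near $(y,z)$. The same holds after states with zero payoffs are added, and Lemma \ref{realize} provides the acts. \qed

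\end{document}
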